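\documentclass[10pt]{article}
\usepackage{amsthm,amsmath,amssymb,a4}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{defn}{Definition}[section]
\newtheorem{ex}{Example}[section]
\newtheorem{rmk}{Remark}[section]

\DeclareMathOperator{\id}{id}
\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathbb T}
\newcommand{\cS}{\mathcal S}
\newcommand{\cC}{\mathcal C}
\newcommand{\cN}{\mathcal N}
\newcommand{\cB}{\mathcal B}
\newcommand{\cT}{\mathcal T}
\newcommand{\cP}{\mathcal P}
\newcommand{\eps}{\varepsilon}
\def\<{\langle}
\def\>{\rangle}

\title{On the strongly monotone operators generated by parallel sums\\ from linear and one-dimensional ones}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Abstract.} We ask which operators on $\R^n$ can be assembled, by finitely many generalized parallel sums, from linear monotone operators and monotone operators on the real line. Let $1\le r\le\infty$. We prove that near a given compact set a mapping has the form $A^*(L||R)A$, with $A$ linear and injective, $L$ the inverse of a skew-symmetric matrix and $R$ diagonal with increasing bi-Lipschitz $C^r$ entries, if and only if it is strongly monotone and is defined by a nonsingular system of equations built from addition and arbitrary $C^r$ functions of one variable. In particular, a polynomial or smooth semialgebraic mapping which is strongly monotone near a compact set is there exactly the characteristic of a finite network of increasing two-terminal resistors, transformers and gyrators. By a companion result, a smooth semialgebraic function which is strongly convex near a compact convex set is there the optimal value of a separable convex program. In the result on mappings, strong monotonicity cannot be weakened to monotonicity, nor $C^r$ to continuity, even if the network may use arbitrary multivalued monotone operators on the line.

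\section{Introduction and preliminaries}

For an operator $M:\R^n\rightrightarrows\R^n$ we write $G(M)$ for its \textit{graph} and $M^{-1}$ for its \textit{inverse}, whose graph is obtained by exchanging the two components. Given monotone operators $S$ on $\R^n$ and $T$ on $\R^m$ and a linear mapping $A:\R^n\to\R^m$, the two \textit{generalized parallel sums} of Penot and Z\u alinescu (see \cite{BL}) are
$$S||_AT:=(S^{-1}+(A^*TA)^{-1})^{-1}\quad\mbox{and}\quad S||^AT:=(AS^{-1}A^*+T^{-1})^{-1}.$$
For $A=\id$ both reduce to the \textit{parallel sum} $S||T$, studied for matrices by Anderson and Duffin \cite{AD} and for nonlinear operators by Passty \cite{Pa}. These operations describe the interconnection of electrical devices. The basic nonlinear device is the two-terminal resistor of Minty \cite{Mi}, that is, a monotone operator on the real line.

The usual question is whether an interconnection inherits the properties of its parts. Bo\c t and L\'aszl\'o \cite{BL} gave conditions under which $S||_AT$ inherits maximal monotonicity of Gossez type (D) in Banach spaces. Li, Rockafellar and Sun \cite{LRS} recently treated sums and compositions of piecewise polyhedral operators. Here we consider the converse question, in finite dimensions: \textit{which operators does this calculus generate from the linear and the one-dimensional ones?} The parallel sum is essential in this question. If one uses only sums and compositions $A^*TA$, starting from linear mappings and differentiable functions on the line, then the skew part of the Jacobian stays constant.

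In circuit theory this is a \textit{synthesis} problem. The synthesis of nonlinear multiports was studied by Chua and Lam \cite{CL}. Chaffey and Sepulchre \cite{CS} asked, for one-port circuits with dynamic elements, which monotone relations can be built from basic monotone elements. Our question is the static multiport version, with ideal transformers and gyrators allowed. If elements of any sign are permitted, a formula for a mapping is already a circuit for it. The difficulty is that the individual steps of a formula are not monotone, even when the result is.

Our main result, Theorem \ref{main}, removes this difficulty for smooth, strongly monotone mappings on compact sets. If such a mapping $F$ is defined by a nonsingular system built from addition and $C^r$ functions of one variable, $r\ge1$, then near the compact set
\begin{equation}\label{net}
F=A^*(D+\Phi)^{-1}A=A^*(D^{-1}||\Phi^{-1})A,
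\end{equation}
where $A$ is linear and injective, $D$ is a skew-symmetric matrix and $\Phi(u)=(\phi_1(u_1),\dots,\phi_N(u_N))$, with $\phi_j$ increasing, bi-Lipschitz and of class $C^r$. The converse holds too. The equality is exact, $N$ is finite, and the hypothesis on the formula is automatic for polynomial and smooth semialgebraic mappings. Theorem \ref{convex} is the analogue for strongly convex functions, without a skew term. It represents them by separable programs, that is, by \textit{monotropic} programs in the sense of Rockafellar \cite{Ro}.

The closest earlier results known to us are of two kinds. Goujon \cite{Go} and Murari, Furuya and Sch\"onlieb \cite{MFS} proved that nonexpansive mappings can be approximated on compact sets by feedforward networks with nonexpansive layers. Those theorems concern approximation, whereas exact representation can fail (see Example \ref{weak} and Theorem \ref{generic}). For classes of convex semialgebraic sets, exact semidefinite and second-order cone representations were obtained by Helton and Nie \cite{HN} and Scheiderer \cite{Sc}. Their building blocks are not one-dimensional.

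The proof rests on decomposing the two-point function $\<y-x,F(y)-F(x)\>$ into one-dimensional terms, and it borrows several ideas. Such decompositions express Tellegen's theorem \cite{Te}, and their use for constructing representations parallels the factorization criteria in \cite{GPT,Sc}. The splitting into a part near the diagonal and a part away from it is suggested by the Beurling--Deny formula \cite{BD}. The first part is produced by the spirals of Nash \cite{Na}. Errors are measured in a Fourier norm of the type used by Barron \cite{Ba} and are absorbed by an order unit, as in Archimedean positivity theorems \cite{Kr}.

The rest of this section fixes the terminology. Section 2 proves the decomposition formula. Section 3 derives the two representation theorems and shows the limits of the first. Section 4 treats semialgebraic data and contractions.

\subsection{Superpositions}

We fix $r\in\{1,2,\dots,\infty\}$ and denote the Euclidean norm by $|\cdot|$. ``Near $K$'' means on some open neighborhood of $K$, and ``smooth'' means $C^\infty$. Let $\cS_m$ be the smallest vector space of functions on $\R^m$ which contains the coordinates and contains $\phi\circ u$ whenever $u\in\cS_m$ and $\phi\in C^r(\R)$. Since $4uv=(u+v)^2-(u-v)^2$, it is an algebra containing the polynomials.

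\begin{defn}\label{impl}
Let $\Omega\subseteq\R^n$ be open. A mapping $F:\Omega\to\R^q$ is an \emph{implicit superposition} (of class $C^r$) if there are $p\ge0$, a $C^1$ mapping $w:\Omega\to\R^p$ and mappings $G:\R^{n+p}\to\R^q$, $H:\R^{n+p}\to\R^p$ with components in $\cS_{n+p}$ such that, for all $x\in\Omega$,
$$F(x)=G(x,w(x)),\qquad H(x,w(x))=0,\qquad \det\partial_wH(x,w(x))\neq0.$$
\end{defn}

No monotonicity is required of the functions that occur in $G$ and $H$.

\begin{rmk}\rm
Near a compact set $K$ this property is local. Indeed, cover $K$ by finitely many open cubes whose closures lie in the domains of representations $(w_j,G_j,H_j)$. Let $\pi_j$ be a smooth mapping, acting coordinatewise, which sends $\R^n$ into the $j$th domain and is the identity near the $j$th closed cube. Let $\beta_j$ be a product of smooth functions of the single coordinates which equals $1$ on that cube and is supported where $\pi_j=\id$. Then near $K$
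$$F(x)=\sum_j\beta_j(x)\prod_{l<j}(1-\beta_l(x))\;G_j\big(\pi_j(x),w_j(\pi_j(x))\big),$$
and the equations $H_j(\pi_j(x),w_j)=0$ form a nonsingular system.
\end{rmk}

\subsection{Networks of monotone operators}

For a function $u$ on a set $Z$ we put $\Delta u(x,y):=u(y)-u(x)$, and we write $\Delta x$ for $y-x$. A mapping $F$ is \textit{monotone} on $\Omega$ if $\<\Delta x,\Delta F\>\ge0$ on $\Omega\times\Omega$. It is \textit{strongly monotone} if $\<\Delta x,\Delta F\>\ge\mu|\Delta x|^2$ there for some $\mu>0$. A multivalued operator is monotone if $\<\Delta x,\Delta x^*\>\ge0$ for all pairs of points $(x,x^*)$ of its graph.

\begin{defn}
A \emph{regular law} is a function $\phi\in C^r(\R)$ with $0<\inf\phi'\le\sup\phi'<\infty$. A \emph{regular network} (of class $C^r$) is a mapping of the form \eqref{net}, where $A:\R^n\to\R^N$ is linear and injective, $D^*=-D$ and $\phi_1,\dots,\phi_N$ are regular laws.
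\end{defn}

The inverse of a regular law is a regular law. The mapping $D+\Phi$ is Lipschitz and strongly monotone, hence a $C^r$ diffeomorphism of $\R^N$. A regular network is therefore everywhere defined, continuous and monotone, and so it is maximal monotone.

For the negative results we allow much more. Let $\cN$ be the smallest class of operators on Euclidean spaces which contains all monotone operators on $\R$ and all monotone operators with affine graph, and which is stable under inversion, $||_A$ and $||^A$. It is stable under $T\mapsto A^*TA$ (take $G(S)=\{0\}\times\R^n$ in $S||_AT$) and under sums, since $S+T=(S^{-1}||T^{-1})^{-1}$. Thus it contains the regular networks. We need the following form of Tellegen's theorem.

\begin{lem}\label{tell}
For every $M\in\cN$ there are finitely many functions $u_j,v_j:G(M)\to\R$ such that, on $G(M)\times G(M)$,
\begin{equation}\label{cert}
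\<\Delta x,\Delta x^*\>=\sum_{j=1}^N\Delta u_j\,\Delta v_j\qquad\mbox{and}\qquad\Delta u_j\,\Delta v_j\ge0\quad(j=1,\dots,N).
\end{equation}
\end{lem}

\begin{proof}
This is trivial on $\R$. For an affine graph it holds because a nonnegative quadratic form on a subspace is a sum of squares. The property is invariant under inversion. It passes to $S+T$ by choosing, for each point of the graph, a splitting of $x^*$ into elements of $Sx$ and $Tx$. It passes to $A^*TA$ by choosing $y^*\in T(Ax)$ with $A^*y^*=x^*$. Both generalized parallel sums are composed of these three operations.
\end{proof}

\section{A decomposition formula for kernels}

A \textit{kernel} on a set $Z$ is a function on $Z\times Z$. For $\alpha,\beta\in C^r(\R)$ and $u:Z\to\R$ consider
$$B_{\alpha,\beta}[u](x,y):=\int_{u(x)}^{u(y)}\big(\beta(t)-\beta(u(x))\big)\alpha'(t)\,dt,\qquad B_\beta[u]:=B_{\id,\beta}[u].$$
For increasing $\beta$, the kernel $B_\beta[u]$ is the Bregman distance of a primitive of $\beta$, evaluated along $u$. The expression $B_{\alpha,\beta}[u]$ is bilinear in $(\alpha,\beta)$, and
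\begin{equation}\label{parts}
B_{\alpha,\beta}[u]+B_{\beta,\alpha}[u]=\Delta(\alpha\circ u)\,\Delta(\beta\circ u),
\end{equation}
\begin{equation}\label{symm}
B_\beta[u](x,y)+B_\beta[u](y,x)=\Delta u(x,y)\,\Delta(\beta\circ u)(x,y).
\end{equation}

Let $\cC(Z)$ be the set of finite sums of kernels $B_\phi[u]$, where $\phi$ is a regular law and $u:Z\to\R$ is arbitrary. It is a convex cone of nonnegative kernels, and it contains every $(\Delta u)^2$. Moreover,
\begin{equation}\label{curve}
B_{\alpha,\beta}[u]\in\cC(Z)\quad\mbox{if $\alpha',\beta'>0$ on a compact interval $I\supseteq u(Z)$.}
\end{equation}
Indeed, $\beta\circ(\alpha|_I)^{-1}$ extends from $\alpha(I)$ to a regular law $\phi$, and $B_{\alpha,\beta}[u]=B_\phi[\alpha\circ u]$.

For an algebra $\mathcal A$ of functions containing the constants, let $V(\mathcal A)$ be the linear span of the kernels $a(x)\Delta u\,\Delta v$ with $a,u,v\in\mathcal A$. For $b\in\mathcal A$ it is stable under multiplication by $b(x)$. It is also stable under multiplication by $b(y)$, since $b(y)\Delta u=\Delta(bu)-u(x)\Delta b$. Our aim is to show that the uniformly positive elements of $V(\cS_m)$ belong to $\cC$ on compact sets.

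\subsection{A seminorm which absorbs errors}

In this subsection $Z=[-2\pi,2\pi]^m$ and $\kappa(x,y):=|y-x|^2$. We write $h\preceq k$ if $k-h\in\cC(Z)$, and we define
$$\nu(k):=\inf\{t>0:-t\kappa\preceq k\preceq t\kappa\}\in[0,\infty],\qquad [u]:=\nu\big((\Delta u)^2\big)^{1/2}.$$
The functional $\nu$ is a seminorm where it is finite, and there $|k|\le\nu(k)\kappa$ pointwise. Since $\kappa\in\cC(Z)$, the inequality $\nu(k)<\eps$ implies the exact membership $k+\eps\kappa\in\cC(Z)$.

Let $\cB$ be the set of bounded functions $u$ on $Z$ with $[u]<\infty$. For $R\ge1$ put $\|u\|_{(R)}:=\|u\|_\infty+[u]/R$.

\begin{lem}\label{calc}
The set $\cB$ is an algebra, $[\cdot]$ is a seminorm on it, and for $a,u,v\in\cB$ the following statements hold.
\begin{enumerate}
\item[(a)] If $\phi\in C^r(\R)$ and $I\supseteq u(Z)$ is a compact interval, then $[\phi\circ u]\le[u]\max_I|\phi'|$.
\item[(b)] $\|uv\|_{(R)}\le2\|u\|_{(R)}\|v\|_{(R)}$.
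\item[(c)] $\nu(a(x)\Delta u\,\Delta v)\le C_0R^2\|a\|_{(R)}\|u\|_{(R)}\|v\|_{(R)}$, with an absolute constant $C_0$.
\end{enumerate}
\end{lem}

\begin{proof}
For $\theta>0$ we have $\pm2\Delta u\,\Delta v\preceq\theta(\Delta u)^2+\theta^{-1}(\Delta v)^2$, because the difference is a square. Optimizing in $\theta$ gives
\begin{equation}\label{cs}
\nu(\Delta u\,\Delta v)\le[u][v].
\end{equation}
Hence $[u+v]\le[u]+[v]$.

(a) For $L>\max_I|\phi'|$, apply \eqref{parts} and \eqref{curve} to $\alpha=L\id+\phi$ and $\beta=L\id-\phi$. This gives $(\Delta(\phi\circ u))^2\preceq L^2(\Delta u)^2$.

(b) By (a), $[u^2]\le2\|u\|_\infty[u]$, so $\|u^2\|_{(R)}\le\|u\|_{(R)}^2$. Normalize $u$ and $v$ and use $4uv=(u+v)^2-(u-v)^2$.

(c) Let $\phi(t)=t^2$ and $L>2\|u\|_\infty$. By \eqref{curve}, applied to the pairs $(\id,L\id\pm\phi)$ and $(L\id\pm\phi,\id)$, the four kernels $\pm B_{\id,\phi}[u]$ and $\pm B_{\phi,\id}[u]$ are $\preceq\frac L2(\Delta u)^2$. Direct integration gives
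$$B_{\id,\phi}[u]=u(x)(\Delta u)^2+\tfrac13(\Delta u)^3,\qquad B_{\phi,\id}[u]=u(x)(\Delta u)^2+\tfrac23(\Delta u)^3.$$
Therefore $\nu((\Delta u)^3)\le6\|u\|_\infty[u]^2\le6R^2\|u\|_{(R)}^3$. By polarization of this cubic form, $\Delta a\,\Delta u\,\Delta v$ satisfies an estimate of the type claimed in (c). We conclude by \eqref{cs}, (b) and the identity
$$2a(x)\Delta u\,\Delta v=\Delta(au)\Delta v+\Delta(av)\Delta u-\Delta a\,\Delta(uv)-\Delta a\,\Delta u\,\Delta v.\qedhere$$
\end{proof}

Clearly $[x_j]\le1$. By (a),
\begin{equation}\label{trig}
[\cos\<\xi,\cdot\>]\le|\xi|_1\quad\mbox{and}\quad[\sin\<\xi,\cdot\>]\le|\xi|_1\qquad(\xi\in\mathbb Z^m),
\end{equation}
where $|\xi|_1=\sum_j|\xi_j|$. Let $\cT$ be the closure of the real trigonometric polynomials in $(\cB,\|\cdot\|_{(1)})$. Its elements are functions on the torus $\T^m=(\R/2\pi\mathbb Z)^m$, whose distance we denote by $d$. Any two points of $\T^m$ have representatives $x,y\in Z$ with $|y-x|=d(x,y)$. Hence
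\begin{equation}\label{point}
|k|\le\nu(k)\,d^2\quad\mbox{for every kernel $k$ on $\T^m$ with $\nu(k)<\infty$.}
\end{equation}

\begin{lem}\label{dense}
The space $\cT$ is an algebra. It contains $\theta(x_j)$ for every smooth $2\pi$-periodic function $\theta$, and it contains $\phi\circ u$ whenever $u\in\cT$ and $\phi\in C^r(\R)$. Every element of $V(\cT)$ is a limit, with respect to $\nu$, of trigonometric polynomials in $(x,y)$ which belong to $V(\cT)$.
\end{lem}

\begin{proof}
The first assertion follows from Lemma \ref{calc}(b). For the second, approximate $\theta$ in $C^1$ by trigonometric polynomials and use Lemma \ref{calc}(a). For the third, approximate $\phi$ in $C^1(I)$ by polynomials $P$, where $I\supseteq u(Z)$. Then $P\circ u\in\cT$, and Lemma \ref{calc}(a) applies to $\phi-P$. The last assertion follows from Lemma \ref{calc}(c).
\end{proof}

For a smooth kernel $h$ on $\T^m$ we write
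$$h(x,x+s)=\sum_{\zeta,\eta\in\mathbb Z^m}c_{\zeta\eta}\,e^{i\<\zeta,x\>}e^{i\<\eta,s\>},\qquad\|h\|_W:=\sum_{\zeta,\eta}(1+|\zeta|_1)^2(1+|\eta|_1)^2|c_{\zeta\eta}|.$$
Convergence in $C^\infty$ implies convergence in this norm.

\begin{lem}\label{four}
There is a constant $C$ such that $\nu(h)\le C\|h\|_W$ for every real trigonometric polynomial $h$ which vanishes on the diagonal together with its first derivatives.
\end{lem}

\begin{proof}
For a complex kernel, let $\nu$ be the sum of its values on the real and imaginary parts. Put $E_\eta(x)=e^{i\<\eta,x\>}$ and, with $s=y-x$,
$$\rho_\eta=e^{i\<\eta,s\>}-1-\sum_j\eta_j(e^{is_j}-1).$$
The hypothesis says that $\sum_\eta c_{\zeta\eta}=0$ and $\sum_\eta c_{\zeta\eta}\eta=0$ for each $\zeta$. Thus $h$ is the finite sum $\sum c_{\zeta\eta}E_\zeta(x)\rho_\eta$. Furthermore,
\begin{equation}\label{rec}
E_\zeta(x)(\rho_{\eta+\eta'}-\rho_\eta-\rho_{\eta'})=E_{\zeta-\eta-\eta'}(x)\,\Delta E_\eta\,\Delta E_{\eta'}.
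\end{equation}
Take $R=1+|\zeta|_1+|\eta|_1+|\eta'|_1$. By \eqref{trig} and Lemma \ref{calc}(c), the value of $\nu$ on \eqref{rec} is at most a constant times $R^2$.

Fix $\zeta$ and let $t_l=\max\{\nu(E_\zeta(x)\rho_\eta):|\eta|_1\le2^l\}$. We have $\rho_\eta=0$ when $\eta$ is zero or a standard basis vector. So \eqref{rec} with $\eta'=-\eta$ gives $t_0\le C'(1+|\zeta|_1)^2$. An integer vector of $|\cdot|_1$-norm at most $2^{l+1}$ is a sum of two of norm at most $2^l$. Hence, for a suitable constant $C'$,
$$t_{l+1}\le2t_l+C'(1+|\zeta|_1)^24^l.$$
By induction $t_l\le C'(1+|\zeta|_1)^24^l$, and summation over $\zeta$ and $\eta$ finishes the proof.
\end{proof}

\subsection{An approximate decomposition on the torus}

Let $\cP$ be the cone of finite sums of kernels $B_{\alpha,\beta}[u]$, where $u$ is a real trigonometric polynomial and $\alpha,\beta$ are polynomials with positive derivatives on the range of $u$. Its elements are trigonometric polynomials. They vanish on the diagonal with their first derivatives, and by \eqref{curve} they belong to $\cC(Z)$. Let $\overline{\cP}$ be the closure of $\cP$, with respect to $\|\cdot\|_W$, in the space of smooth kernels on $\T^m$.

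We fix a smooth nondecreasing function $\psi$ which vanishes on $(-\infty,0]$ and is positive on $(0,\infty)$.

\begin{lem}\label{approx}
Let $k$ be a smooth kernel on $\T^m$ which vanishes on the diagonal and satisfies $k\ge\mu d^2$ for some $\mu>0$. Then $k\in\overline{\cP}$.
\end{lem}

\begin{proof}
\textit{Step 1. If $u$ is smooth and $\alpha,\beta$ are smooth and nondecreasing, then $B_{\alpha,\beta}[u]\in\overline{\cP}$.} Add a small positive multiple of $\id$ to $\alpha$ and to $\beta$. Approximate the resulting functions in $C^\infty$ by polynomials on a compact interval whose interior contains the range of $u$. Finally, approximate $u$ in $C^\infty$ by trigonometric polynomials. In particular, $(\Delta u)^2\in\overline{\cP}$.

\medskip
\textit{Step 2. A smooth kernel $h\ge0$ which vanishes near the diagonal lies in $\overline{\cP}$.} Let $a,b\ge0$ be smooth functions with disjoint supports. Take $u=b-a$, $\alpha=\psi$ and $\beta(t)=-\psi(-t)$. Since $\beta\alpha'=\beta\alpha=0$, Step 1 gives
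$$\psi(a(x))\,\psi(b(y))=B_{\alpha,\beta}[u](x,y)\in\overline{\cP}.$$
Choose a nonzero smooth $a_\tau\ge0$ supported in the ball of radius $\tau$ about $0$, and let $\omega_\tau$ be the multiple of $\psi\circ a_\tau$ with integral $1$. For small $\tau$, the Riemann sums of
$$\iint h(x',y')\,\omega_\tau(x-x')\,\omega_\tau(y-y')\,dx'\,dy'$$
lie in $\overline{\cP}$, and they converge in $C^\infty$. As $\tau\to0$, the integral converges to $h$ in $C^\infty$.

\medskip
\textit{Step 3. The quadratic part.} Write $k(x,x+s)=\<Q(x)s,s\>+O(|s|^3)$, where $Q$ is smooth, symmetric and positive definite. We claim that there are finitely many $\ell_j\in\mathbb Z^m$ and smooth functions $p_j\ge0$ with
\begin{equation}\label{prim}
\<Q(x)s,s\>=\sum_jp_j(x)^2\<\ell_j,s\>^2,
\end{equation}
where $\ell_1,\dots,\ell_m$ is the standard basis and $p_1,\dots,p_m$ are positive constants.

The first $m$ terms are obtained by subtracting from $Q$ a small multiple of the identity. Call the positive definite remainder $Q_1$. The convex cone generated by the matrices $\ell\ell^*$, $\ell\in\mathbb Z^m$, is dense in the positive semidefinite cone, so it contains every positive definite matrix. Given $x_0$, apply this to $Q_1(x_0)$ minus a small multiple of the sum of finitely many $\ell\ell^*$ which span the symmetric matrices. Then $Q_1(x_0)$ is a combination of a spanning family with strictly positive coefficients. A linear right inverse extends these to smooth positive coefficients for $Q_1(x)$, for $x$ near $x_0$. Taking square roots and using a smooth partition of unity $\sum\chi_l^2=1$, $\chi_l\ge0$, proves \eqref{prim}.

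For a positive integer $\lambda$ put $g_j(x)=\lambda^{-1}p_j(x)e^{i\lambda\<\ell_j,x\>}$ and
$$q_\lambda(x,y)=2\lambda^{-2}\sum_jp_j(x)p_j(y)\big(1-\cos(\lambda\<\ell_j,y-x\>)\big).$$
Then $q_\lambda=\sum_j|\Delta g_j|^2-\lambda^{-2}\sum_j(\Delta p_j)^2$. By Step 1, the distance from $q_\lambda$ to $\overline{\cP}$ is $O(\lambda^{-2})$.

\medskip
\textit{Step 4. The remainder $h_\lambda=k-q_\lambda$.} The function $\gamma(t)=t^2-2+2\cos t$ dominates a positive multiple of $\min(t^2,t^4)$, and $\gamma(t)/t^4$ is smooth. For $s\in[-\pi,\pi]^m$ we have
\begin{equation}\label{rem}
h_\lambda(x,x+s)=\varrho(x,s)+\lambda^{-2}\sum_jp_j(x)p_j(x+s)\,\gamma(\lambda\<\ell_j,s\>),
\end{equation}
where $\varrho(x,s)=k(x,x+s)-\sum_jp_j(x)p_j(x+s)\<\ell_j,s\>^2$. This function is smooth and independent of $\lambda$, and it is $O(|s|^3)$ by \eqref{prim}. Keeping only the terms with $j\le m$, we obtain
$$h_\lambda(x,x+s)\ge-C_1|s|^3+c_1\min(|s|^2,\lambda^2|s|^4),$$
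with $c_1,C_1>0$ independent of $\lambda$. Put $\delta=C_1/(c_1\lambda^2)$. Then $h_\lambda\ge0$ for $\delta\le|s|\le c_1/C_1$. For $|s|\ge c_1/C_1$ and large $\lambda$ the same is true, because $k\ge\mu|s|^2$ and $q_\lambda=O(\lambda^{-2})$.

Let $\chi:\R^m\to[0,1]$ be smooth, equal to $1$ on the unit ball and supported in the ball of radius $2$. By Step 2, $(1-\chi(s/\delta))h_\lambda\in\overline{\cP}$ for large $\lambda$. The other part is
$$\chi(s/\delta)h_\lambda(x,x+s)=\delta^3H_\lambda(x,s/\delta),\qquad H_\lambda(x,\sigma):=\delta^{-3}\chi(\sigma)h_\lambda(x,x+\delta\sigma).$$
Each derivative of $H_\lambda$ is bounded uniformly in $\lambda$. For the first term in \eqref{rem} this follows from Taylor's formula. For the second it follows from the smoothness of $\gamma(t)/t^4$ and the fact that $\lambda^2\delta$ is constant. Integration by parts now bounds the Fourier coefficients of $\chi(s/\delta)h_\lambda$ by
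$$C\delta^{3+m}(1+|\zeta|_1)^{-m-3}(1+\delta|\eta|_1)^{-m-3}.$$
Since $\sum_\eta(1+|\eta|_1)^2(1+\delta|\eta|_1)^{-m-3}=O(\delta^{-m-2})$, we get $\|\chi(s/\delta)h_\lambda\|_W=O(\delta)$.

Thus $k=q_\lambda+(1-\chi(s/\delta))h_\lambda+\chi(s/\delta)h_\lambda$ is at distance $O(\lambda^{-2})$ from $\overline{\cP}$. Let $\lambda\to\infty$.
\end{proof}

\subsection{The exact decomposition}

\begin{thm}\label{dec}
Let $\Gamma\subseteq\R^m$ be compact and let $k\in V(\cS_m)$. Assume that $k(x,y)\ge\mu|y-x|^2$ for some $\mu>0$ and all $x,y$ in a neighborhood of $\Gamma$. Then there are finitely many regular laws $\phi_j$ and functions $u_j:\Gamma\to\R$ such that
$$k=\sum_jB_{\phi_j}[u_j]\quad\mbox{on }\Gamma\times\Gamma.$$
\end{thm}

\begin{proof}
After a dilation we may assume that $k\ge2\eps\kappa$ on $U\times U$, where $\eps>0$, the set $U$ is open and $\Gamma\subseteq U\subseteq(-1,1)^m$. We regard $\Gamma$ and $U$ also as subsets of $\T^m$. Choose a smooth $2\pi$-periodic $\theta$ with $\theta(t)=t$ on $[-1,1]$ and put $\Theta(x)=(\theta(x_1),\dots,\theta(x_m))$. Choose also a trigonometric polynomial $\tau$ which is negative on $\Gamma$ and positive on $\T^m\setminus U$. By Lemma \ref{dense}, the kernels
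$$k_1(x,y)=(k-\eps\kappa)(\Theta(x),\Theta(y)),\qquad k_2(x,y)=\big(\psi(\tau(x))+\psi(\tau(y))\big)\sum_j|e^{iy_j}-e^{ix_j}|^2$$
belong to $V(\cT)$.

We have $k_1\ge\eps d^2$ on $U\times U$, and $|k_1|\le\nu(k_1)d^2$ everywhere, with $\nu(k_1)<\infty$. The kernel $k_2$ is nonnegative and vanishes on $\Gamma\times\Gamma$. Outside $U\times U$ it dominates a positive multiple of $d^2$. Hence, for a large constant $C$, the kernel $\tilde k=k_1+Ck_2$ satisfies
$$\tilde k\ge\eps d^2\ \mbox{ on }\T^m\times\T^m,\qquad\tilde k+\eps\kappa=k\ \mbox{ on }\Gamma\times\Gamma.$$

By Lemma \ref{dense} there is a trigonometric polynomial $k_0\in V(\cT)$ with $\nu(\tilde k-k_0)<\eps/2$. By \eqref{point}, $k_0\ge\eps d^2/2$ and $k_0=O(d^2)$. Lemma \ref{approx} provides $P\in\cP$ with $\|k_0-P\|_W$ as small as we wish. Since $k_0-P$ is a trigonometric polynomial, Lemma \ref{four} allows us to require $\nu(k_0-P)<\eps/2$. Consequently $\nu(\tilde k-P)<\eps$, and
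$$\tilde k+\eps\kappa=P+(\tilde k-P+\eps\kappa)\in\cC(Z).$$
Restriction to $\Gamma\times\Gamma$ gives the conclusion.
\end{proof}

\begin{cor}\label{graph}
Let $\Omega$, $w$ and $H$ be as in Definition \ref{impl}, and put $z(x)=(x,w(x))$. Let $k\in V(\cS_{n+p})$ satisfy $k(z(x),z(y))\ge\mu|y-x|^2$ on $\Omega\times\Omega$, with $\mu>0$. Then the kernel $k(z(x),z(y))$ belongs to $\cC(K)$ for every compact $K\subseteq\Omega$.
\end{cor}

\begin{proof}
Put $\Gamma=z(K)$. Since $H$ vanishes on $\Gamma$, by Theorem \ref{dec} it suffices to find $l\in\mathbb N$ such that $k+l|\Delta H|^2\ge\kappa/l$ for all pairs of points within distance $1/l$ of $\Gamma$.

Suppose that for every $l$ this fails at a pair $a_l\ne b_l$. Along a subsequence, $a_l\to z(x)$, $b_l\to z(y)$ and $(b_l-a_l)/|b_l-a_l|\to\sigma$, where $x,y\in K$. Then $k(z(x),z(y))\le0$, so $x=y$. The quotient $k/\kappa$ is locally bounded, which forces $H'(z(x))\sigma=0$. Therefore $\sigma=z'(x)\xi$ for some $\xi\ne0$. All functions occurring in $k$ are of class $C^1$, so
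$$0\ge\lim_l\frac{k(a_l,b_l)}{|b_l-a_l|^2}=\lim_{t\to0}\frac{k(z(x),z(x+t\xi))}{t^2}\ge\mu|\xi|^2,$$
a contradiction.
\end{proof}

\section{The representation as $A^*(L||R)A$}

We can now characterize the regular networks.

\begin{thm}\label{main}
Let $1\le r\le\infty$, let $K\subseteq\R^n$ be nonempty and compact, and let $F$ be a mapping into $\R^n$ defined near $K$. The following statements are equivalent:
\begin{enumerate}
\item[(i)] near $K$, the mapping $F$ coincides with a regular network $A^*(D^{-1}||\Phi^{-1})A$ of class $C^r$;
\item[(ii)] near $K$, the mapping $F$ is strongly monotone and is an implicit superposition of class $C^r$.
\end{enumerate}
\end{thm}

\begin{proof}
(i)$\Rightarrow$(ii) Take $w(x)=(D+\Phi)^{-1}Ax$, $G(x,w)=A^*w$ and $H(x,w)=Dw+\Phi(w)-Ax$. The matrix $D+\Phi'(w)$ is invertible, since its symmetric part is positive definite. For suitable $c,c'>0$ we have
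$$\<\Delta x,\Delta F\>=\<\Delta w,\Delta(\Phi\circ w)\>\ge c|\Delta w|^2\ge c'|A\Delta x|^2,$$
and $A$ is injective.

(ii)$\Rightarrow$(i) Let (ii) hold on the open set $\Omega$, and let $K_1\subseteq\Omega$ be a compact neighborhood of $K$. Choose $\eps>0$ such that $F_0=F-\eps\id$ is still strongly monotone. Apply Corollary \ref{graph} to $k=\<\Delta x,\Delta G\>-\eps|\Delta x|^2$. Then symmetrize by \eqref{symm} and absorb the factor $1/2$ into the laws. We obtain regular laws $\phi_j$ and mappings $u,v:K_1\to\R^N$ with
\begin{equation}\label{bal}
\<\Delta x,\Delta F_0\>=\<\Delta u,\Delta v\>\ \mbox{ on }K_1\times K_1,\qquad v_j=\phi_j\circ u_j.
\end{equation}

Let $\omega(x)=(x,F_0(x),u(x),v(x))$, fix $x_0\in K_1$, and let $Y$ be the linear span of the vectors $\omega(x)-\omega(x_0)$. By \eqref{bal}, the quadratic form
\begin{equation}\label{q}
q(x,x^*,u,v)=\<x,x^*\>-\<u,v\>
\end{equation}
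vanishes on these vectors and on their differences. Hence its associated bilinear form vanishes on $Y\times Y$.

For any $j$ we may exchange $u_j$ and $v_j$, replacing $\phi_j$ by its inverse. Make these exchanges so that the coordinates $u_1,\dots,u_N$ have the largest possible rank as linear forms on $Y_0=Y\cap\{x=0\}$. Let $(u_j)_{j\in I}$ be a basis of their span. By maximality, for $j\notin I$ the form $v_j|_{Y_0}$ belongs to this span too.

We claim that an element $(0,x^*,0,v)$ of $Y$ is zero. By the preceding sentence, $v_j=0$ for $j\notin I$. Orthogonality to $Y_0$ gives $\sum_{j\in I}v_ju_j=0$ as a form on $Y_0$, so $v=0$. Orthogonality to $Y$ then gives $\<x^*,x-x_0\>=0$ for all $x\in K_1$. As $K_1$ has interior points, $x^*=0$.

Thus $Y$ defines a linear mapping $T:(x,u)\mapsto(x^*,-v)$ on a subspace of $\R^{n+N}$, and $\<y,Ty\>=0$ on this subspace. If $\Pi$ is the orthogonal projection onto it, then $T\Pi-(T\Pi)^*-\Pi T\Pi$ is a skew-symmetric extension of $T$. Writing the extension in blocks, we get for $x\in K_1$
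$$F_0(x)=Ex+A_1^*u(x)+b,\qquad-v(x)=-A_1x+D_1u(x)+b',$$
with skew-symmetric $E,D_1$ and constant vectors $b,b'$. Let $\Phi_1$ be the diagonal mapping with the laws $\phi_j+b_j'$. Then $u(x)=(D_1+\Phi_1)^{-1}A_1x$, and
$$F(x)=A_1^*(D_1+\Phi_1)^{-1}A_1x+(E+\eps\id)x+b\qquad(x\in K_1).$$

It remains to put the affine term into the same form. Write $(E+\eps\id)^{-1}=P+D'$, with $P$ symmetric positive definite and $D'$ skew-symmetric. Set $A_0=P^{-1/2}$ and $D_0=A_0D'A_0$. Then $A_0^*(D_0+\id)^{-1}A_0=E+\eps\id$. For a suitable translation $\Phi_0$ we therefore have
$$A_0^*(D_0+\Phi_0)^{-1}A_0x=(E+\eps\id)x+b.$$
Statement (i) holds with $Ax=(A_0x,A_1x)$, $D=D_0\oplus D_1$ and $\Phi=\Phi_0\times\Phi_1$.
\end{proof}

\begin{rmk}\rm
The network has an explicit representative function, of the infimal convolution type used in \cite{BL}. Let $\varphi_j$ be a primitive of $\phi_j$, with conjugate $\varphi_j^*$, and put
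$$h(x,x^*)=\min\Big\{\sum_j\big(\varphi_j(u_j)+\varphi_j^*(v_j)\big):A^*u=x^*,\ Du+v=Ax\Big\}.$$
This is a finite convex function, because $A^*$ is onto and the objective is strongly convex. The constraints imply $\<u,v\>=\<x,x^*\>$. By the Young--Fenchel inequality, $h(x,x^*)\ge\<x,x^*\>$, with equality exactly on the graph of the network. So near $K$ the equation $F(x)=x^*$ is described by a separable convex program, although $F$ need not be a gradient.
\end{rmk}

The next theorem is the counterpart for convex functions. A \textit{ridge function} is a function of one variable composed with a linear form.

\begin{thm}\label{convex}
Let $1\le r\le\infty$, let $K\subseteq\R^n$ be nonempty, compact and convex, and let $f$ be a real function defined near $K$. The following statements are equivalent:
\begin{enumerate}
\item[(i)] there are finitely many vectors $(a_j,b_j)$ spanning some $\R^n\times\R^l$ and functions $\varphi_j$ whose derivatives are regular laws such that, near $K$,
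\begin{equation}\label{mono}
f(x)=\min_{\xi\in\R^l}\sum_j\varphi_j\big(\<a_j,x\>+\<b_j,\xi\>\big);
\end{equation}
\item[(ii)] on a convex open neighborhood of $K$, the function $f$ is strongly convex and $f(x)=J(x,w(x))$, where $J$ is a finite sum of $C^{r+1}$ ridge functions, not necessarily convex, $w$ is of class $C^1$, and $w(x)$ is a nondegenerate critical point of $J(x,\cdot)$.
\end{enumerate}
\end{thm}

\begin{proof}
(i)$\Rightarrow$(ii) The sum in \eqref{mono} is strongly convex in $(x,\xi)$. Hence $f$ is strongly convex, and the implicit function theorem applies to the unique minimizer.

(ii)$\Rightarrow$(i) For a differentiable function $g$ let $R_g(x,y)=g(y)-g(x)-\<\nabla g(x),y-x\>$. Shrink the neighborhood $\Omega$ so that $z(x)=(x,w(x))$ is bounded and Lipschitz on it. Since $\partial_wJ(z(x))=0$, we have $\nabla f(x)=\partial_xJ(z(x))$. Therefore, for some $\eps>0$,
$$R_J(z(x),z(y))=R_f(x,y)\ge3\eps|y-x|^2.$$

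Write $J=\sum_j\psi_j\circ\ell_j$ with linear forms $\ell_j$. Choose polynomials $\pi_j$ with $0<(\psi_j-\pi_j)''\le\eta$ on a compact interval containing $\ell_j(z(\Omega))$, and put $P=\sum_j\pi_j\circ\ell_j$. By \eqref{curve}, the kernel $R_{J-P}(z(x),z(y))$ belongs to $\cC(\Omega)$. For small $\eta$ it is at most $\eps|y-x|^2$. By Taylor's formula, $R_P\in V(\cS_{n+p})$. So Corollary \ref{graph} applies to $R_P-\eps|\Delta x|^2$, with $H=\partial_wJ$.

Let $K_1\subseteq\Omega$ be a compact neighborhood of $K$ and let $f_0=f-\eps|\cdot|^2$. Adding the two decompositions, we get $R_{f_0}\in\cC(K_1)$. This means that
\begin{equation}\label{breg}
R_{f_0}(x,y)=R_\Psi(u(x),u(y))\qquad(x,y\in K_1),
\end{equation}
where $u:K_1\to\R^N$, $\Psi(v)=\sum_j\varphi_j(v_j)$ and the $\varphi_j'$ are regular laws. For $x\in K_1$ consider the affine function
$$\Lambda_x(y,v)=f_0(x)+\<\nabla f_0(x),y-x\>-\Psi(u(x))-\<\nabla\Psi(u(x)),v-u(x)\>.$$
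By \eqref{breg}, $\Lambda_x(y,u(y))=f_0(y)-\Psi(u(y))$, which does not depend on $x$. So all $\Lambda_x$ agree with one affine function $\Lambda$ on the affine hull $Y$ of the points $(y,u(y))$, $y\in K_1$. For $x\in K_1$ and $(x,v)\in Y$ it follows that
$$\eps|x|^2+\Psi(v)+\Lambda(x,v)=f(x)+R_\Psi(u(x),v)\ge f(x),$$
with equality at $v=u(x)$.

The left-hand side is a sum of functions of the single coordinates of $(x,v)$, and their derivatives are regular laws. Since $K_1$ has interior points, $Y=\{(x,Ax+B\xi+c):x\in\R^n,\ \xi\in\R^l\}$ with $B$ injective. Absorbing $c$ into the functions gives \eqref{mono}. The spanning condition holds because $(x,\xi)\mapsto(x,Ax+B\xi)$ is injective.
\end{proof}

In the rest of this section we examine the hypotheses of Theorem \ref{main}(ii). We say that $F$ is \textit{realizable} on a set if the graph of its restriction to that set is contained in the graph of a member of $\cN$. This allows nonsmooth and multivalued laws.

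\begin{ex}\label{weak}\rm
Strong monotonicity cannot be replaced by monotonicity. The polynomial mapping $F(x_1,x_2)=(2x_1x_2,-x_1^2)$ satisfies
$$\<y-x,F(y)-F(x)\>=(x_2+y_2)(y_1-x_1)^2,$$
so it is monotone on the open upper half-plane. We show that it is not realizable on any nonempty open rectangle $I\times I'$ in this half-plane.

Otherwise \eqref{cert} holds on the rectangle. On a vertical segment $\{t\}\times I'$ all terms $\Delta u_j\Delta v_j$ vanish. Thus any two points of the set $S_j(t)=(u_j,v_j)(\{t\}\times I')$ share a coordinate. It follows that $S_j(t)$ is either a singleton or lies on a unique horizontal or vertical line. A monotone subset of the plane meets only countably many such lines in more than one point.

As $I$ is uncountable, there are $t\ne t'$ such that, for every $j$, the sets $S_j(t)$ and $S_j(t')$ are both singletons or lie on the same horizontal or vertical line. At the pair $(t,s),(t',s')$ the sum in \eqref{cert} is then independent of $s$ and $s'$. But it equals $(s+s')(t-t')^2$, a contradiction.
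\end{ex}

By Kolmogorov's theorem \cite{Ko}, every continuous function on a cube is a finite superposition of addition and continuous functions of one variable. The next theorem shows that there is no such result for monotone networks, so that one cannot take $r=0$ in Theorem \ref{main}. The proof adapts the entropy method of Vitushkin (see \cite{Vi}). We use the following bound from \cite{Br}: a uniformly bounded, uniformly Lipschitz family of convex functions on a compact interval can be split into at most $\exp(C\delta^{-1/2})$ classes of uniform diameter at most $\delta$, for $0<\delta<1$.

\begin{thm}\label{generic}
Let $1\le r<n$. The functions $f\in C^{r+1}([0,1]^n)$ whose gradient is realizable on some nonempty open subset of the cube form a meager set. In particular, for every $n\ge2$ there is a strongly convex function of class $C^n$ on the cube whose gradient is not realizable on any nonempty open subset.
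\end{thm}

\begin{proof}
For a closed subcube $Q$ with rational vertices and $N,b\in\mathbb N$, let $\mathcal F(Q,N,b)$ consist of those $f$ for which \eqref{cert} holds on $Q$ with $x^*=\nabla f(x)$ and with mappings $u,v:Q\to[-b,b]^N$. This set is closed, by Tychonoff's theorem.

Suppose that $\nabla f$ is realizable on a nonempty open set, and take $u,v$ from Lemma \ref{tell}. By Baire's theorem there is $b$ such that the points where all $|u_j|,|v_j|\le b$ are dense in some $Q$. Approach each point of $Q$ by such points and pass to a cluster value of $(u,v)$. This shows that $f\in\mathcal F(Q,N,b)$. It remains to prove that $\mathcal F(Q,N,b)$ contains no ball.

Suppose that it contains a ball $\mathcal U$. The constants below depend on $\mathcal U,Q,N,b$. For $f\in\mathcal U$ choose $u,v$ and put $\omega(x)=(x,\nabla f(x),u(x),v(x))$. Fix $x_0\in Q$. As in the proof of Theorem \ref{main}, the form $q$ in \eqref{q} vanishes on the span $Y$ of the vectors $\omega(x)-\omega(x_0)$. Each monotone set $(u_j,v_j)(Q)\subseteq[-b,b]^2$ lies in the graph of $\partial\varphi_j$ for a convex $b$-Lipschitz function $\varphi_j$ with $\varphi_j(0)=0$.

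For small $\delta$, split $\mathcal U$ into at most $\exp(C\delta^{-1/2})$ classes, within each of which the following data vary by at most $\delta$: the functions $\varphi_j$ on $[-b,b]$, the vector $\omega(x_0)$ and the orthogonal projection onto $Y$. This is possible because the last two range over bounded subsets of finite-dimensional spaces.

Let $f,\tilde f$ belong to one class and let $x,y\in Q$. Adding two subgradient inequalities gives
$$(u_j(x)-\tilde u_j(y))(v_j(x)-\tilde v_j(y))\ge-2\delta.$$
The point $\tilde\omega(y)$ is within $O(\delta)$ of $\omega(x_0)+Y$, so $q(\omega(x)-\tilde\omega(y))=O(\delta)$. Together these estimates give
$$\<x-y,\nabla f(x)-\nabla\tilde f(y)\>\ge-C\delta.$$
Let $x$ lie in the concentric cube $Q'$ of half the side length, and take $y=x+\sqrt\delta\,\sigma$ with $|\sigma|=1$. The gradients are uniformly Lipschitz, so we obtain $|\nabla f-\nabla\tilde f|\le C'\sqrt\delta$ on $Q'$. Hence, for small $\eta$, a subset of $\mathcal U$ whose gradients are pairwise at uniform distance more than $\eta$ on $Q'$ has at most $\exp(C''/\eta)$ elements.

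Now let $f_0$ be the center of $\mathcal U$ and let $\chi\ne0$ be smooth and supported in the unit ball. For small $t$ choose at least $c't^{-n}$ disjoint balls of radius $t$ in $Q'$, with centers $x_l$. For a small fixed $c>0$, all functions
$$f_0+c\,t^{r+1}\sum_l\pm\chi\big((\cdot-x_l)/t\big)$$
belong to $\mathcal U$. There are at least $2^{c't^{-n}}$ of them, and their gradients are pairwise at distance more than $c''t^r$. Thus $t^{-n}=O(t^{-r})$ as $t\to0$, which contradicts $r<n$.

For the last assertion take $r=n-1$ and note that the functions with positive definite Hessian form a nonempty open set.
\end{proof}

\begin{rmk}\rm
Theorems \ref{main} and \ref{convex} give no bound on the number of laws, and the representation depends on $K$. We do not characterize the whole class $\cN$. In particular, we do not decide whether every strongly monotone $C^\infty$ mapping is locally realizable with nonsmooth laws.
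\end{rmk}

\section{Particular cases}

\subsection{Polynomial, semialgebraic and elementary mappings}

A \textit{Nash mapping} is a smooth mapping with semialgebraic graph, defined on an open semialgebraic set. Polynomial mappings are examples, and so are rational mappings away from their poles. We use the Artin--Mazur theorem \cite[Theorem 8.4.4]{BCR} in the following form. If $F$ is Nash on a connected open semialgebraic set $\Omega\subseteq\R^n$, then $F(x)=G(x,w(x))$, where $G$ is polynomial, $w$ is Nash, and the graph of $w$ is an open subset of a nonsingular algebraic set of dimension $n$.

Let the components of $H_0$ generate the ideal of that set. Along the graph, $\ker H_0'$ is the tangent space, so $\partial_wH_0$ is injective. The polynomial mapping $H=(\partial_wH_0)^*H_0$ vanishes on the graph, and there $\partial_wH=(\partial_wH_0)^*\partial_wH_0$ is invertible. Hence $F$ satisfies Definition \ref{impl} with polynomial $G$ and $H$.

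We call a mapping \textit{elementary} on $\Omega$ if it is given by a finite formula in the coordinates, constants, arithmetic operations, $\exp$, $\log$, $\sin$ and real powers, with nonzero denominators and positive arguments of logarithms and powers on $\Omega$.

\begin{cor}\label{nash}
Let $\Omega\subseteq\R^n$ be open and convex, and let $K\subseteq\Omega$ be nonempty, compact and convex.
\begin{enumerate}
\item[(a)] If $F:\Omega\to\R^n$ is Nash or elementary and $F'(x)+F'(x)^*$ is positive definite for all $x\in K$, then $F$ coincides near $K$ with a regular network of class $C^\infty$.
\item[(b)] If, in addition, $K$ is a polytope with normal cone operator $N_K$, then $F+N_K$ belongs to $\cN$.
\item[(c)] If $f:\Omega\to\R$ is Nash and its Hessian is positive definite on $K$, then $f$ has near $K$ the form \eqref{mono}, with smooth strongly convex functions $\varphi_j$.
\end{enumerate}
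\end{cor}

\begin{proof}
(a) The mapping $F$ is strongly monotone on a convex neighborhood of $K$. In the Nash case it is an implicit superposition, as shown above. In the elementary case, modify each function of one variable in the formula, away from the compact set of arguments it receives from $K$, so that it becomes smooth on $\R$. Then the components of $F$ agree near $K$ with elements of $\cS_n$. Theorem \ref{main} applies in both cases.

(b) If $K=\{x:\<a_j,x\>\le c_j\mbox{ for all }j\}$, then $N_K(x)=\sum_ja_jN_{(-\infty,c_j]}(\<a_j,x\>)$. Thus $N_K\in\cN$. Add to it the network from (a).

(c) Take polynomial $G$ and $H$ for $f$ as above, and put $J(x,w,\lambda)=G(x,w)+\<\lambda,H(x,w)\>$. For each $x$ there is a unique $\lambda(x)$, depending smoothly on $x$, for which $(w(x),\lambda(x))$ is a critical point of $J(x,\cdot,\cdot)$. This point is nondegenerate because $\partial_wH$ is invertible, and the critical value is $f(x)$. Every polynomial is a linear combination of powers of linear forms, so Theorem \ref{convex} applies.
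\end{proof}

\begin{rmk}\rm
By (a) and polynomial approximation, every $C^1$ mapping which is strongly monotone near $[0,1]^n$ is a limit of regular networks in $C^1([0,1]^n)$. For $n\ge2$, Theorem \ref{generic} shows that the limit cannot in general be replaced by a single network.
\end{rmk}

\subsection{Contractions}

The decomposition formula also gives an exact counterpart of the approximation theorems in \cite{Go,MFS}. It requires a smooth formula and a Lipschitz constant less than one, and the resulting network has feedback. It applies, for instance, to any feedforward network with $C^1$ activations which is a strict contraction on $\Omega$, whatever the norms of its weights.

\begin{cor}
Let $P:\Omega\to\R^q$ be an implicit superposition of class $C^r$ with Lipschitz constant less than $1$, and let $K\subseteq\Omega$ be nonempty and compact. Then there are a matrix $W$ of spectral norm at most $1$, a vector $b$ and a diagonal mapping $\sigma$ with $C^r$ entries satisfying $\sup|\sigma_j'|<1$, such that for every $x\in K$ the system
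$$(y,\xi)=W(x,\sigma(\xi))+b$$
has a unique solution, and this solution satisfies $y=P(x)$.
\end{cor}

\begin{proof}
By Corollary \ref{graph} and \eqref{symm}, $|\Delta x|^2-|\Delta P|^2=\<\Delta u,\Delta v\>$ on $K\times K$, where $v_j=\phi_j\circ u_j$ with regular laws $\phi_j$. Put $\xi=(u+v)/2$. Then $(u-v)/2=\sigma(\xi)$, where $\sigma_j$ has derivative $(1-\phi_j')/(1+\phi_j')$, evaluated at the corresponding point. The identity becomes
$$|\Delta x|^2+|\Delta(\sigma\circ\xi)|^2=|\Delta P|^2+|\Delta\xi|^2.$$
So the mapping $(x,\sigma(\xi(x)))\mapsto(P(x),\xi(x))$ preserves distances, and it extends to an affine isometry on the affine hull of its domain. Composing this with the orthogonal projection onto the hull gives $W$ and $b$. The solution is unique because the equation for $\xi$ is the fixed point equation of a strict contraction.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AD} W.N. Anderson, R.J. Duffin, \emph{Series and parallel addition of matrices}, J. Math. Anal. Appl. 26 (1969), 576--594.

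\bibitem{Ba} A.R. Barron, \emph{Universal approximation bounds for superpositions of a sigmoidal function}, IEEE Trans. Inform. Theory 39 (1993), 930--945.

\bibitem{BD} A. Beurling, J. Deny, \emph{Dirichlet spaces}, Proc. Nat. Acad. Sci. USA 45 (1959), 208--215.

\bibitem{BCR} J. Bochnak, M. Coste, M.-F. Roy, \emph{Real Algebraic Geometry}, Springer, Berlin, 1998.

\bibitem{BL} R.I. Bo\c t, S. L\'aszl\'o, \emph{On the generalized parallel sum of two maximal monotone operators of Gossez type (D)}, J. Math. Anal. Appl. 391 (2012), 82--98.

\bibitem{Br} E.M. Bronshtein, \emph{$\varepsilon$-entropy of convex sets and functions}, Siberian Math. J. 17 (1976), 393--398.

\bibitem{CS} T. Chaffey, R. Sepulchre, \emph{Monotone RLC circuits}, arXiv:2012.11533.

\bibitem{CL} L.O. Chua, Y.-F. Lam, \emph{Decomposition and synthesis of nonlinear $n$-ports}, IEEE Trans. Circuits and Systems 21 (1974), 661--666.

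\bibitem{Go} A. Goujon, \emph{Universality of certifiably 1-Lipschitz ReLU networks}, arXiv:2611.37762.

\bibitem{GPT} J. Gouveia, P.A. Parrilo, R.R. Thomas, \emph{Lifts of convex sets and cone factorizations}, Math. Oper. Res. 38 (2013), 248--264.

\bibitem{HN} J.W. Helton, J. Nie, \emph{Semidefinite representation of convex sets}, Math. Program. 122 (2010), 21--64.

\bibitem{Ko} A.N. Kolmogorov, \emph{On the representation of continuous functions of many variables by superposition of continuous functions of one variable and addition}, Dokl. Akad. Nauk SSSR 114 (1957), 953--956.

\bibitem{Kr} J.-L. Krivine, \emph{Anneaux pr\'eordonn\'es}, J. Analyse Math. 12 (1964), 307--326.

\bibitem{LRS} X. Li, R.T. Rockafellar, D. Sun, \emph{Maximal monotonicity of piecewise polyhedral mappings}, arXiv:2607.07358.

\bibitem{Mi} G.J. Minty, \emph{Monotone networks}, Proc. Roy. Soc. London Ser. A 257 (1960), 194--212.

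\bibitem{MFS} D. Murari, T. Furuya, C.-B. Sch\"onlieb, \emph{Universal approximation by 1-Lipschitz networks: the vector-valued case}, arXiv:2612.03560.

\bibitem{Na} J. Nash, \emph{$C^1$ isometric imbeddings}, Ann. of Math. 60 (1954), 383--396.

\bibitem{Pa} G.B. Passty, \emph{The parallel sum of nonlinear monotone operators}, Nonlinear Anal. 10 (1986), 215--227.

\bibitem{Ro} R.T. Rockafellar, \emph{Network Flows and Monotropic Optimization}, Wiley, New York, 1984.

\bibitem{Sc} C. Scheiderer, \emph{Second-order cone representation for convex sets in the plane}, SIAM J. Appl. Algebra Geom. 5 (2021), 114--139.

\bibitem{Te} B.D.H. Tellegen, \emph{A general network theorem, with applications}, Philips Res. Rep. 7 (1952), 259--269.

\bibitem{Vi} A.G. Vitushkin, \emph{On Hilbert's thirteenth problem and related questions}, Russian Math. Surveys 59 (2004), 11--25.

\end{thebibliography}

\end{document}
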